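# An Exponential Simulation Lower Bound for Undelayed Signature ABC on Densely Sampled Geometric Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signature ABC compares time series through their path signatures and recovers the true posterior as its tolerance $\varepsilon$ tends to zero. We ask how many simulations it needs for the volatility $\sigma$ of geometric Brownian motion, with a Gaussian static kernel and $n\ge\varepsilon^{-2}$ observations on a fixed interval. For the generalised (exponentially weighted) posterior, we prove that $N$ simulations per accepted draw limit the density of $\log\sigma^2$ to $(1+o(1))\sqrt{(\log N)/2\pi}$ as $\varepsilon\to0$, away from the boundary of the prior. Accuracy $\delta$ therefore costs at least $\exp(c\delta^{-2})$ simulations. A bound of the same order holds for rejection sampling when $n\ge\varepsilon^{-3}$ and accuracy is required over a range of tolerances. With the lag-1 delay transformation and $n\ge\varepsilon^{-5}$, by contrast, $\exp\exp(C\sqrt{\log(1/\delta)})$ simulations suffice.

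## 1 Introduction

Approximate Bayesian computation (ABC) fits a simulation model by retaining parameters whose output lies close to the data. For time series it is hard to say what "close" should mean. Dyer, Cannon and Schmon (2021) proposed the distance between path signatures, and called the resulting method Signature ABC. They proved that its posterior converges to the true posterior as the tolerance vanishes. They also studied its limit at a fixed tolerance as the sampling rate grows.

Those results do not say how much accuracy a given number of simulations can buy. Nor do they explain why a lag-1 delay transformation, which adds no information to an already injective summary, performs so well in the authors' experiments.

We address both questions for the geometric Brownian motion of their Section 4.3, with their default Gaussian static kernel. We work with densely sampled data, meaning that the number of observations exceeds a fixed power of the inverse tolerance. Without the delay, we show that the precision of the generalised Signature ABC posterior for $\log\sigma^2$ is asymptotically at most the *logarithm* of the simulation cost. Accuracy $\delta$ then costs $\exp(c\delta^{-2})$ simulations, so in this regime the convergence theorem cannot be upgraded to a polynomial rate. Rejection sampling obeys a similar bound if it is to be accurate over a range of tolerances. With the delay, the cost is at most $\exp(\delta^{-o(1)})$.

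### 1.1 Background on the cost of likelihood-free inference

**Cost of ABC.** For summaries of fixed dimension, the relation between tolerance, acceptance rate and accuracy is well understood (Barber et al., 2015; Frazier et al., 2018; Prangle et al., 2018). These results hold the dimension fixed as the tolerance shrinks, so they do not apply to the signature of an increasingly finely sampled path. For summaries of growing dimension, Nguyen (2026) gives sufficient simulation budgets, but no computational lower bound. Infinite dimension alone does not explain our bound, since the delayed signature is also infinite-dimensional and escapes it.

**Learning with signatures.** Statistical guarantees for signature regression are given by Horvath et al. (2026) and Bayer and Kellermann (2026). The lead-lag transformation is known to turn quadratic variation into a signed area (Gyurkó et al., 2013; Flint et al., 2016), and our upper bound adapts that idea to the delay. We know of no earlier lower bound relating the accuracy of Signature ABC to its cost.

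**Heat flow.** Sağlam (2018) showed that heat measured by a non-negative unit vector is nearly log-convex in discrete time, and conjectured a continuous-time analogue. We use an inequality of this type for interrupted heat flow. Its proof follows the fluid-dynamical formulation of the Schrödinger problem (Chen et al., 2016; Gentil et al., 2017; Conforti and Tamanini, 2021). That inequality is a tool here. Our contribution is to show that the Signature ABC likelihood obeys it.

## 2 Path signatures of geometric Brownian motion

### 2.1 The model

Let $\theta=(\mu,s)$ with $s=\log\sigma^2$. The prior $\pi$ has a continuous, positive density on a rectangle $\Theta=[\mu_1,\mu_2]\times[s_1,s_2]$. This includes the prior of Dyer et al. For a standard Brownian motion $W$, put
$$w(t)=\nu t+\sigma W_t,\qquad \nu=\mu-\sigma^2/2 .$$
Let $h=1/n$, $t_i=ih$ and $w_i=w(t_i)$. The simulator returns $\mathbf x=(x_0,\dots,x_n)$, where $x_i=x_0e^{w_i}$ and $x_0>0$ is fixed.

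The observation $\mathbf y$ is sampled on the same grid from one path $w^*$, generated at any $\theta^*=(\mu^*,s^*)\in\Theta$. "Almost surely" refers to $w^*$.

### 2.2 The signature distance

Fix bandwidths $a,b>0$. Let $\mathcal H$ be the reproducing kernel Hilbert space of
$$\kappa\{(t,x),(t',x')\}=\exp\Big\{-\frac{(t-t')^2}{2a^2}-\frac{(x-x')^2}{2b^2}\Big\},$$
with feature map $\phi$. The time-augmented series is lifted to $\mathcal H$ and interpolated linearly. Its signature is the ordered tensor product
$$\mathrm{Sig}(\mathbf x)=\prod_{i=0}^{n-1}\exp\{\phi(t_{i+1},x_{i+1})-\phi(t_i,x_i)\}.$$
All series share the basepoint $(0,x_0)$. We write
$$d=\|\mathrm{Sig}(\mathbf x)-\mathrm{Sig}(\mathbf y)\|,$$
in the Hilbert norm of the untruncated signature kernel (Király and Oberhauser, 2019).

**Delay transformation.** The delayed signature is built in the same way from the points $(t_i,x_i,x_{i+1})$, $0\le i<n$. It uses the Gaussian kernel on $\mathbb R^3$ with bandwidths $a,b,b$.

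### 2.3 The two posteriors

Dyer et al. define a generalised posterior, following Schmon et al. (2020), and a rejection posterior. Their likelihoods are
$$\Lambda_\varepsilon(\theta)=\mathbb E_\theta\, e^{-d^2/\varepsilon},\qquad \Lambda^{\rm rej}_\varepsilon(\theta)=\mathbb P_\theta(d^2\le\varepsilon).$$
Denote the posteriors by $\pi_\varepsilon,\pi_\varepsilon^{\rm rej}$ and their normalising constants by $Z_\varepsilon,Z^{\rm rej}_\varepsilon$. A draw from $\pi_\varepsilon$ is obtained by proposing from the prior and accepting with probability $e^{-d^2/\varepsilon}$. In both cases one draw costs $1/Z$ simulations on average. The *log costs* are
$$L_\varepsilon=-\log Z_\varepsilon,\qquad L^{\rm rej}_\varepsilon=-\log Z^{\rm rej}_\varepsilon .$$
Let $q_\varepsilon$ be the marginal density of $s$ under $\pi_\varepsilon$. All of these depend on $n$ and $\mathbf y$.

## 3 The cost of ABC with path signatures

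Throughout, the setting is that of Section 2, and $J$ is a compact subinterval of $(s_1,s_2)$.

### 3.1 Signature ABC without the delay

#### 3.1.1 Behaviour of the generalised posterior

**Theorem 1.** *For the undelayed distance, the following hold almost surely as $\varepsilon\to0$, uniformly over $n\ge\varepsilon^{-2}$. The log cost satisfies $L_\varepsilon/\log(1/\varepsilon)\to\infty$, and*
$$\sup_{s\in J}q_\varepsilon(s)\le(1+o(1))\sqrt{\frac{L_\varepsilon}{2\pi}}. \tag{1}$$
*Moreover, $\Lambda_\varepsilon(\theta)\le C\sqrt{L_\varepsilon}\,e^{-L_\varepsilon}$ for all $\theta\in\Theta$ with $s\in J$.*

The proof is in Appendix C.1. The exact posterior of $s$ from $n$ increments is asymptotically normal with variance $2/n$, so its peak is about $\sqrt{n/4\pi}$. Thus (1) says that $N$ simulations per draw give a posterior no sharper than the exact posterior from $2\log N$ increments. The last assertion shows that no proposal distribution supported on $\{s\in J\}$ can lower the log cost to leading order.

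**Corollary 1.** *For the undelayed distance, the following hold almost surely.*

*(a) Fix $p\in(0,1)$. If $n\ge\varepsilon^{-2}$ and $q_\varepsilon$ gives mass at least $p$ to a subinterval of $J$ of length $2\delta$, then, as $\delta\to0$,*
$$\frac1{Z_\varepsilon}\ge\exp\Big\{(1-o(1))\frac{\pi p^2}{2\delta^2}\Big\}.$$

*(b) Fix $K>0$. For any tolerances $\varepsilon_n$ whose cost satisfies $1/Z_{\varepsilon_n}\le n^K$, as $n\to\infty$,*
$$\sup_{s\in J}q_{\varepsilon_n}(s)\le(1+o(1))\sqrt{\frac{K\log n}{2\pi}}.$$

Part (b) assumes no relation between $n$ and the tolerance. At any polynomial cost, credible intervals in $J$ have length at least of order $(\log n)^{-1/2}$, while exact ones have length of order $n^{-1/2}$. The proof is in Appendix C.2.

The mechanism is the signature's blindness to retracing. Time augmentation rules out exact retracing, but a fast move up and back down still nearly cancels. After a change of variables, the noise therefore acts as plain heat flow in a single coordinate, with $\sigma^2$ as its diffusivity. We show that the ABC likelihood is, up to small errors, a measurement of this flow by a non-negative unit vector. Such a measurement can be sharply peaked in $\sigma^2$ only where it is exponentially small.

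#### 3.1.2 Behaviour of the rejection posterior

A convergence guarantee promises accuracy at every tolerance below some threshold. The next result bounds the cost of any such guarantee.

**Theorem 2.** *For the undelayed distance, write $L=L^{\rm rej}_\varepsilon$. Almost surely, as $\varepsilon\to0$, uniformly over $n\ge\varepsilon^{-3}$ and intervals $I\subset J$, we have $L=\varepsilon^{-o(1)}$ and*
$$\inf_{\varepsilon/L^2\le r\le2\varepsilon}\pi_r^{\rm rej}(s\in I)\le(1+o(1))\,|I|\sqrt{L/\pi}.$$

Suppose that every tolerance in this range gives mass at least $p$ to $[s^*-\delta,s^*+\delta]\subset J$. Then rejection sampling at tolerance $\varepsilon$ costs at least $\exp\{(1-o(1))\pi p^2/4\delta^2\}$ simulations per draw. The theorem does not exclude individual tolerances that do better. The proof is in Appendix C.3.

### 3.2 Signature ABC with the delay

After the delay, a move up and back down encloses an area, and the obstruction disappears.

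**Theorem 3.** *For the delayed distance, the following hold almost surely as $\varepsilon\to0$, uniformly over $n\ge\varepsilon^{-5}$. Both $\pi_\varepsilon$ and $\pi_\varepsilon^{\rm rej}$ give mass $1-o(1)$ to $\{|s-s^*|\le\varepsilon^{1/3}\}$, and*
$$\max(L_\varepsilon,L_\varepsilon^{\rm rej})\le\exp\big\{C\sqrt{\log(1/\varepsilon)}\big\},$$
*where $C$ may depend on the observed path.*

The proof is in Appendix C.4. Taking $\varepsilon=\delta^3$ gives accuracy $\delta$ at a cost below $\exp(\delta^{-\gamma})$, for each $\gamma>0$ and all small $\delta$. On the same data, Corollary 1(a) gives $\exp(c\delta^{-2})$ without the delay.

## 4 Conclusion

For densely sampled geometric Brownian motion, the delayed and undelayed signatures both determine the data, yet they make its volatility available to ABC at very different costs. Injectivity alone is therefore a poor guide to the choice of signature features. Our results also give a theoretical reason to use the delay transformation.

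### 4.1 Future work

We have not proved a matching upper bound for the undelayed method, whose true cost may be larger still. Theorem 1 does not cover tolerances below $n^{-1/2}$, although their cost is superpolynomial in $n$. It remains to treat rejection sampling at each individual tolerance. Our change of variables also uses scalar noise, so several driving Brownian motions would need a further idea.

## Appendix A Estimates for path signatures

### A.1 Conventions

Assume that $n\ge\varepsilon^{-2}$ and that $\varepsilon$ is small. Put
$$u=\log(1/\varepsilon),\qquad \beta=n^{-9/20},\qquad \Delta_i=w_{i+1}-w_i .$$
Constants $c,C$ may depend on the fixed setting and on $w^*$, but not on $n,\varepsilon,\theta$. A quantity is *negligible* if it is $O(\exp\{-ce^{u^{3/4}}\})$. We write $\mathbb P_s$ for the law with $\nu=0$. Upper bounds on probabilities hold uniformly under $\mathbb P_\theta$, $\theta\in\Theta$, and under $\mathbb P_s$, $s\in[s_1,s_2]$.

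A grid path is *regular* if $\max_i|\Delta_i|\le\beta$. Irregular paths have probability at most $2n\exp(-cn^{1/10})$, which is negligible. Let
$$\mathcal K_R=\{w:\ w(0)=0,\ |w(t)-w(t')|\le R|t-t'|^{0.46}\text{ for all }t,t'\}.$$
Almost surely $w^*\in\mathcal K_R$ for some integer $R$. In particular $w^*$ is regular for large $n$.

Let $E(t,x)=\exp(-t^2/2a^2-x^2/2b^2)$. The functions
$$e_{jk}(t,x)=\frac{(t/a)^j(x/b)^k}{\sqrt{j!\,k!}}E(t,x),\qquad j,k\ge0,$$
form an orthonormal basis of $\mathcal H$. Words in the letters $(j,k)$ thus index an orthonormal basis of the tensor space. Give the letter $(j,k)$ degree $1+j+k$, and add degrees along a word. The sum of $4^{-\deg}$ over letters is $4/9$, so its sum over words is less than $2$. Hence
$$\#\{\text{words of degree at most }k\}\le2\cdot4^k. \tag{2}$$

The norm $|g|=\sum_I256^{\deg I}|g_I|$ defines a Banach algebra. Multiplication by a word is an isometry for $\|\cdot\|$, so
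$$\|g\|\le|g|,\qquad \|gg'\|\le\min\{|g|\,\|g'\|,\ \|g\|\,|g'|\}. \tag{3}$$
The same holds with the unweighted $\ell^1$ norm in place of $|\cdot|$. Because of the factorials in $e_{jk}$, the map $\Phi(t,w)=\phi(t,x_0e^w)$ extends to an entire function with values in the complexified algebra.

We compare products using the identity
$$\prod_i(1+a_i)-\prod_i(1+a_i')=\sum_i\Big\{\prod_{j<i}(1+a_j)\Big\}(a_i-a_i')\Big\{\prod_{j>i}(1+a_j')\Big\}. \tag{4}$$

### A.2 A change of variables

We first remove the integrals against $w$, following Doss (1977) and Sussmann (1978). Define $\Gamma$ and $A$ by
$$\partial_w\Gamma=\Gamma\,\partial_w\Phi,\quad\Gamma(t,0)=1,\qquad A=(\Gamma\,\partial_t\Phi-\partial_t\Gamma)\Gamma^{-1}.$$
The functions $\Gamma,\Gamma^{-1},A$ are entire, and $A$ has zero scalar part. For a grid path, not necessarily starting at zero, set
$$T(w)=\Big\{\prod_{i=0}^{n-1}e^{hA(t_i,w_i)}\Big\}\Gamma(1,w_n).$$
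For a continuous path, set $T_\infty(w)=G(1)\Gamma(1,w(1))$, where $G'=G\,A(t,w(t))$ and $G(0)=1$.

**Lemma 1.** *On paths bounded by $R$, the following hold with constants depending on $R$.*

*(a) We have $|T|,|T^{-1}|\le C$, and $T,T_\infty$ are Lipschitz for the supremum norm.*

*(b) If $w$ is regular and $w_0=0$, then $|\mathrm{Sig}(\mathbf x)-T(w)|\le Cn^{-7/20}$.*

*(c) If $w\in\mathcal K_R$, then $|\mathrm{Sig}(\mathbf x)-T_\infty(w)|\le Cn^{-7/20}$.*

*Proof.* Part (a) follows from (4) and Grönwall's inequality. For (b), we claim that
$$\Gamma(t,w)\,e^{\Phi(t+h,w+\Delta)-\Phi(t,w)}\,\Gamma(t+h,w+\Delta)^{-1}=1+hA(t,w)+O(h^2+h|\Delta|+|\Delta|^3).$$
At $h=0$, the exponential and $\Gamma(t,w)^{-1}\Gamma(t,w+\Delta)$ both equal
$$1+\Delta\,\partial_w\Phi+\tfrac12\Delta^2\{\partial_w^2\Phi+(\partial_w\Phi)^2\}+O(|\Delta|^3).$$
The derivative of the left side in $h$ at $h=\Delta=0$ is $A$. This proves the claim. The product of the left sides along the grid is $\mathrm{Sig}(\mathbf x)\Gamma(1,w_n)^{-1}$, so (4) gives a total error $O(n\beta^3)=O(n^{-7/20})$.

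For (c), $T(w)$ is the value of $T_\infty$ on the step approximation of $w$. That approximation is within $Rn^{-0.46}$ of $w$. ∎

### A.3 A lower bound on acceptance probabilities

The next lemma is stated so that it also covers the delay. Let $A,B,\Gamma$ be entire functions with values in a unital Banach algebra. Define $T_\theta$ as $T_\infty$, with $A-\sigma^2B/2$ in place of $A$.

The proof balances the number of subintervals against the truncation level. This device is familiar from higher-order Euler schemes (Friz and Victoir, 2010; see also Ferrucci et al., 2026).

**Lemma 2.** *Almost surely there are $R,C$ such that, for all small $r$,*
$$\int\mathbb P_\theta\{w\in\mathcal K_R,\ |T_\theta(w)-T_{\theta^*}(w^*)|\le r\}\,\pi(\theta)\,d\theta\ge\exp\big\{-e^{C\sqrt{\log(1/r)}}\big\}.$$

*Proof.* First fix $\theta=\theta^*$ and an integer $R$. For a large integer $j$, divide $[0,1]$ into $k=\lceil e^{6j}\rceil$ equal blocks. On each block, both $t$ and any $w\in\mathcal K_R$ vary by at most $\eta=Re^{-2j}$.

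On block $l$, expand $A-\sigma^2B/2$ in the monomials $(t-l/k)^p\{w(t)-w(l/k)\}^q$. The Picard series for the propagator of $G$ over this block becomes $\sum_IA_Im_I$. Here $I$ is a word in the letters $(p,q)$, and $m_I$ is the scalar iterated time integral of the corresponding monomials. We have $|m_I|\le\eta^{\deg I}$. By Cauchy's estimates, $|A_I|$ and the Lipschitz constant of $A_I$ as a function of $w(l/k)$ are at most $C^{\deg I}$. By (2), the words of degree above $j$ contribute at most $(C\eta)^j$.

Partition $\mathcal K_R$ into cells by recording, to within $e^{-2j^2}$, every $w(l/k)$ and every $m_I$ of degree at most $j$ on every block. The number of cells satisfies
$$N_j\le(3Re^{2j^2})^{k(2\cdot4^j+1)}\le\exp(e^{Cj}).$$
By (4), $T_{\theta^*}$ varies on each cell by at most $kC^je^{-2j^2}\le e^{-j^2}$.

The cells of $\mathbb P_{\theta^*}$-probability below $1/(j^2N_j)$ have total probability at most $j^{-2}$. By the Borel–Cantelli lemma, almost every $w^*\in\mathcal K_R$ lies in such a cell for only finitely many $j$.

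Finally, keep the Brownian motion fixed and move $\theta$ within distance $e^{-j^2}$ of $\theta^*$. The path stays in $\mathcal K_{R+1}$, and $T_\theta(w)$ moves by at most $Ce^{-j^2}$. These parameters have prior mass at least $ce^{-2j^2}$. Taking $j=\lceil\sqrt{\log(C/r)}\rceil$ proves the lemma. ∎

Apply Lemma 2 with $B=0$ and $r=\varepsilon$. Since $n^{-7/20}\le\varepsilon^{7/10}$, Lemma 1(c) gives
$$L_\varepsilon\le L_\varepsilon^{\rm rej}+1\le e^{C\sqrt u}. \tag{5}$$
In particular, a negligible quantity remains negligible after division by $Z_\varepsilon$.

### A.4 Paths with nearby signatures

For $f,g\in\mathcal H$, let $f_i,g_i$ be their values at the $i$th point of the series. Integrating along the linear pieces gives
$$\mathcal A_{f,g}(\mathbf x):=\sum_i(f_ig_{i+1}-g_if_{i+1})=\langle\mathrm{Sig}(\mathbf x),\ f\otimes g-g\otimes f+f_0g-g_0f\rangle. \tag{6}$$
Without the delay, $f_0$ and $g_0$ are the same for all series. Therefore
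$$|\mathcal A_{f,g}(\mathbf x)-\mathcal A_{f,g}(\mathbf y)|\le4\|f\|\,\|g\|\,d. \tag{7}$$

**Lemma 3.** *(a) There is $M$, depending on $w^*$, such that $\mathbb P(d\le\varepsilon^{1/10},\ \max_i|w_i|>M)$ is negligible.*

*(b) For every integer $K\ge1$, $\mathbb P(d\le\varepsilon^{1/10})\le C_K\varepsilon^{K/10}$.*

*Proof.* (a) Choose $0<r_0<x_c$ such that $x_0e^{w^*}$ stays within $r_0$ of $x_c$. Choose $\gamma>1$ with $\gamma r_0<x_c$. Then choose $M>1$ such that $|x_0e^w-x_c|\ge\gamma r_0$ whenever $|w|\ge M-1$.

Put $\tau=e^{-u^{3/4}}$. Outside an event of probability $C\tau^{-1}e^{-c/\tau}$, which is negligible, $w$ varies by less than $1/4$ on every interval of length $\tau$. Suppose that this holds and that $\max_i|w_i|>M$. After first reaching $|w_i|\ge M-3/4$, the path spends at least $n\tau/2$ consecutive steps in $\{M-1\le|w|\le M\}$.

For an integer $q$, take $f=\{(x-x_c)/r_0\}^{2q}E$ and $g=tf$. Expansion in the basis $e_{jk}$ gives $\|f\|,\|g\|\le C^q\sqrt{(2q)!}$. Moreover $\mathcal A_{f,g}=h\sum_if_if_{i+1}$ has non-negative terms, so
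$$\mathcal A_{f,g}(\mathbf y)\le1,\qquad\mathcal A_{f,g}(\mathbf x)\ge c\tau\gamma^{4q}.$$
The last expression exceeds $2$ for some $q=O(u^{3/4})$. Then (7) gives $d\ge\exp(-Cu^{3/4}\log u)>\varepsilon^{1/10}$.

(b) By (a), it suffices to bound the probability of the set $\mathcal S$ of regular paths bounded by $M$ with $d\le\varepsilon^{1/10}$. For $k=2,\dots,K+1$, put
$$\omega_k(t)=kt^{k-1}e^{-t^2/a^2},\qquad\chi(w)=\exp(-x_0^2e^{2w}/b^2).$$
On $\mathcal S$ we have $\mathcal A_{E,t^kE}=h\sum_i\omega_k(t_i)\chi(w_i)+O(\beta)$.

Suppose that $w,w'\in\mathcal S$ satisfy $w_i-w_i'=\sum_kz_k\omega_k(t_i)$ for some $z\in\mathbb R^K$. The $\omega_k$ are linearly independent, and $\chi'\le-c$ on $[-M,M]$. Hence (7) gives
$$c|z|^2\le h\sum_i(w_i-w_i')^2\le Ch\sum_i(w_i-w_i')\{\chi(w_i')-\chi(w_i)\}\le C|z|\varepsilon^{1/10}.$$
So $\mathcal S$ meets each coset of the span of the $\omega_k$ in a set of diameter $O(\varepsilon^{1/10})$, measured in the coordinates $z$.

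Conditionally on the coset, $z$ is Gaussian with precision matrix
$$\sigma^{-2}n\sum_i\{\omega_k(t_{i+1})-\omega_k(t_i)\}\{\omega_l(t_{i+1})-\omega_l(t_i)\}.$$
Its entries are bounded, so the conditional density is bounded. The claim follows. ∎

## Appendix B An inequality for heat flow

Let $P_s$ act on $L^2(\mathbb R\times\mathbb R^D)$ by convolution with $\mathcal N(0,he^s)$ in the first coordinate.

**Lemma 4.** *Let $U_0,\dots,U_{n-1}$ be positivity-preserving linear contractions of $L^2$, and let $f,g\ge0$ have norm at most one. Then*
$$m(s)=\langle f,\ U_0P_sU_1P_s\cdots U_{n-1}P_s\,g\rangle$$
*satisfies $m(s+\zeta)\,m(s-\zeta)\ge m(s)^{2\cosh\zeta}$ for all real $s,\zeta$.*

*Proof.* The inequality is preserved under limits, so we may regularise in three steps.

1. Let $\Pi$ be the orthogonal projection onto functions that are constant on dyadic cubes of side $2^{-j}$ and vanish outside $[-j,j]^{1+D}$. Replace $f,g,U_i$ by $\Pi f,\Pi g,\Pi U_i\Pi$. The projection preserves positivity and tends strongly to the identity.
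2. Replace the space by $\mathbb T\times[-j,j]^D$, where the length of the circle $\mathbb T$ tends to infinity.
3. Take convex combinations of $f,g$ with the constant unit vector, and of each $U_i$ with the projection onto constants. Let the added weight tend to zero.

We may thus assume that the space has finite measure, and that $f$, $g$ and the kernels of the $U_i$ are bounded above and below by positive constants.

Write $m=m(s)$ and $z=he^s$. Starting from $g$, apply the operators from right to left, realising each $P_s$ as the flow $\dot v=\frac z2\partial^2v$ for unit time. Here $\partial$ is the derivative on $\mathbb T$. Let $v$ be the current function, and let $k$ be the result of applying the adjoint of the remaining evolution to $f$. Then $\rho=vk/m$ is a probability density at every stage. Define $v^\pm$ as $v$, with $z$ replaced by $ze^{\pm\zeta}$. We show that
$$\mathcal E=\int\rho\log\frac{v^+v^-}{v^2}+(\cosh\zeta-1)\int\rho\log\frac kv$$
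never decreases.

*During a heat step.* All the functions are bounded above and below, smooth in the circle variable at interior times, and $L^2$-continuous at the endpoints. Put $\alpha=\partial\log v$ and $\gamma=\partial\log k$. Since $\dot k=-\frac z2\partial^2k$, we have
$$\partial\rho=\rho(\alpha+\gamma),\qquad\dot\rho=\tfrac z2\,\partial\{\rho(\alpha-\gamma)\}.$$
Let $\tilde v$ solve the heat equation with $z$ replaced by $\lambda z$, and put $\tilde\alpha=\partial\log\tilde v$. Integrating by parts and minimising over $\tilde\alpha$ gives
$$\begin{aligned}\frac d{dt}\int\rho\log\tilde v&=\frac z2\int\rho\,\{(\gamma-\alpha)\tilde\alpha-\lambda(\alpha+\gamma)\tilde\alpha+\lambda\tilde\alpha^2\}\\&\ge-\frac z8\int\rho\,\{\lambda^{-1}(\gamma-\alpha)^2+\lambda(\alpha+\gamma)^2-2(\gamma^2-\alpha^2)\}.\end{aligned}$$
For $\tilde v=v$ and $\lambda=1$, both lines equal $-\frac z2\int\rho\alpha^2$. Taking $\lambda=e^{\pm\zeta}$ and subtracting twice this case yields
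$$\frac d{dt}\int\rho\log\frac{v^+v^-}{v^2}\ge-(\cosh\zeta-1)\frac z2\int\rho(\alpha^2+\gamma^2).$$
Similarly $\frac d{dt}\int\rho\log k=\frac z2\int\rho\gamma^2$, so $\frac d{dt}\int\rho\log(k/v)=\frac z2\int\rho(\alpha^2+\gamma^2)$. Hence $\dot{\mathcal E}\ge0$.

*At an operator $U$.* The pair $(v,U^*k)$ becomes $(Uv,k)$. Call the corresponding densities $\rho_-$ and $\rho_+$. Jensen's inequality gives
$$Uv\,\log(Uv^\pm/Uv)\ge U\{v\log(v^\pm/v)\},$$
so the first term of $\mathcal E$ does not decrease. The probability density $k(\xi)U(\xi,\xi')v(\xi')/m$ has marginals $\rho_+$ and $\rho_-$. Taking expectations under it, the decrease in $\int\rho\log(k/v)$ is
$$2\,\mathbb E\log\sqrt{\frac{Uv(\xi)\,U^*k(\xi')}{k(\xi)\,v(\xi')}}\le2\log\langle\sqrt{\rho_+},U\sqrt{\rho_-}\rangle\le0.$$

*At the endpoints.* Initially $v^\pm=v=g$. Since $\int g^2\le1$,
$$\mathcal E=(\cosh\zeta-1)\int\rho\log\frac{m\rho}{g^2}\ge(\cosh\zeta-1)\log m.$$
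At the end $k=f$, so $k/v=f^2/(m\rho)$. Jensen's inequality gives
$$\mathcal E\le\log\frac{m(s+\zeta)m(s-\zeta)}{m^2}-(\cosh\zeta-1)\log m.$$
Comparing the two bounds proves the lemma. ∎

## Appendix C Proofs

### C.1 Proof of Theorem 1

We first express the ABC weight as the overlap of two unit vectors. We then put the likelihood in the form required by Lemma 4.

Let $\bar g$ be the truncation of $g$ to words of degree at most $\lceil u/\log256\rceil$. Truncation is an algebra homomorphism onto the quotient by the words of higher degree, and $\|g-\bar g\|\le\varepsilon|g|$. Let $\mathfrak n$ be the span of the retained non-empty words. By (2), its dimension satisfies $D\le8\varepsilon^{-1/4}$.

The affine space $\mathcal G=1+\mathfrak n$ is a group. Right multiplication on $\mathcal G$ is affine with unipotent linear part, so it preserves Lebesgue measure. Put $Y=\overline{T(w^*)}$. Let $\psi(g)\propto\exp(-2\|g-Y\|^2/\varepsilon)$ have unit norm in $L^2(\mathcal G)$, and define
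$$H(X)=\int_{\mathcal G}\psi(gY)\,\psi(gX)\,dg\in[0,1].$$

**Lemma 5.** *Uniformly over $X\in\mathcal G$ with $|X|\le C$,*
$$H(X)=(1+o(1))\,e^{-\|X-Y\|^2/\varepsilon}+O(e^{-c\varepsilon^{-1/10}}).$$

*Proof.* Put $v=X-Y$, and let $S$ be right multiplication by $Y^{-1}X$ on $\mathfrak n$. The substitution $gY=Y+\xi$ gives $gX-Y=v+S\xi$. Evaluating the Gaussian integral,
$$H(X)=\det\Big(\frac{I+SS^{\mathsf T}}2\Big)^{-1/2}\exp\Big\{-\frac2\varepsilon\langle v,(I+SS^{\mathsf T})^{-1}v\rangle\Big\}.$$
By (3) and Lemma 1(a),
$$\|S\|\le C,\qquad\|S-I\|\le\|Y^{-1}v\|_{\ell^1}\le C\sqrt D\,\|v\|.$$

If $\|v\|\le\varepsilon^{9/20}$, then $\|S-I\|\le C\varepsilon^{13/40}$. The logarithm of the determinant is then $O(D\varepsilon^{13/40})=o(1)$, and the exponent is $-\|v\|^2/\varepsilon+O(\varepsilon^{9/40})$.

If $\|v\|>\varepsilon^{9/20}$, the exponent is at most $-c\varepsilon^{-1/10}$. The determinant is at least $|\det S|=1$, by the arithmetic–geometric mean inequality applied to each singular value. Both $H(X)$ and $e^{-\|v\|^2/\varepsilon}$ are then absorbed by the error term. ∎

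**Lemma 6.** *Let $M'=M+1$. There are a function $m$ of the form in Lemma 4 and a fixed continuous function $\lambda>0$ such that, uniformly on $\Theta$,*
$$\Lambda_\varepsilon(\theta)=(1+o(1))\,\lambda(\theta)\sqrt{2M'/\varepsilon}\;m(s)+\text{negligible}.$$

*Proof.* On $L^2(\mathbb R\times\mathcal G)$, define the positivity-preserving contractions
$$(U_iF)(w,g)=\mathbf 1\{|w|\le M'\}\,F\big(w,\ g\,\overline{e^{hA(t_i,w)}}\big)$$
and the unit vectors
$$F_0(w,g)=\frac{\mathbf 1\{0\le w\le\varepsilon\}}{\sqrt\varepsilon}\,\psi(gY),\qquad F_1(w,g)=\frac{\mathbf 1\{|w|\le M'\}}{\sqrt{2M'}}\,\psi\big(g\,\overline{\Gamma(1,w)}\big).$$
None of these depends on $s$. For $m(s)=\langle F_0,U_0P_s\cdots U_{n-1}P_sF_1\rangle$, the Markov property gives
$$\sqrt{2M'/\varepsilon}\;m(s)=\frac1\varepsilon\int_0^\varepsilon\mathbb E_s\Big[\mathbf 1\{\max_i|w_i+\eta|\le M'\}\,H\big(\overline{T(w+\eta)}\big)\Big]d\eta. \tag{8}$$

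Irregular paths contribute a negligible amount. For a regular path on which the indicator is one, Lemma 1 and the truncation bound give
$$\big\|\overline{T(w+\eta)}-Y\big\|=d+O(\varepsilon^{7/10}).$$
Treating $d\le\varepsilon^{9/20}$ and $d>\varepsilon^{9/20}$ separately, we obtain from Lemma 5 that $H=(1+o(1))e^{-d^2/\varepsilon}$ up to a negligible error.

If the indicator is zero, then $\max_i|w_i|>M$. By Lemma 3(a), such paths make a negligible contribution to $\mathbb E_se^{-d^2/\varepsilon}$. Hence (8) equals $(1+o(1))\,\mathbb E_se^{-d^2/\varepsilon}$ up to a negligible error.

It remains to restore the drift. Under either law, paths with $d>\varepsilon^{1/10}$ contribute at most $\exp(-\varepsilon^{-4/5})$. On the other paths, the first signature level gives
$$2-2e^{-(x_n-y_n)^2/2b^2}\le d^2\le\varepsilon^{1/5},$$
so $w_n=w^*(1)+o(1)$. The likelihood ratio $d\mathbb P_\theta/d\mathbb P_s=\exp\{(\nu w_n-\nu^2/2)/\sigma^2\}$ is therefore $(1+o(1))\lambda(\theta)$, where
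$$\lambda(\theta)=\exp\{(\nu w^*(1)-\nu^2/2)/\sigma^2\}.\qquad∎$$

*Proof of Theorem 1.* Write $L=L_\varepsilon$. By Lemma 3(b), $Z_\varepsilon\le C_K\varepsilon^{K/10}+\exp(-\varepsilon^{-4/5})$ for every $K$. Thus $L/u\to\infty$.

The function $\lambda_0(s)=\int\lambda(\mu,s)\pi(\mu,s)\,d\mu$ is continuous and positive. Define
$$\tilde q(s)=e^L\sqrt{2M'/\varepsilon}\;\lambda_0(s)\,m(s).$$
By Lemma 6 and (5), $q_\varepsilon=(1+o(1))\tilde q+o(1)$ uniformly. In particular $\int_{s_1}^{s_2}\tilde q=1+o(1)$.

Take $s\in J$ with $\tilde q(s)\ge1$, since (1) is immediate at the other points. Then
$$-\log m(s)\le L+u/2+C=(1+o(1))L.$$
For $|\zeta|\le L^{-1/4}$, the points $s\pm\zeta$ lie in $[s_1,s_2]$. Lemma 4 and the arithmetic–geometric mean inequality give
$$\frac{\tilde q(s+\zeta)+\tilde q(s-\zeta)}2\ge(1-o(1))\,\tilde q(s)\,m(s)^{\cosh\zeta-1}\ge(1-o(1))\,\tilde q(s)\,e^{-(1+o(1))L\zeta^2/2}.$$
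Integrating over these $\zeta$ yields
$$1+o(1)\ge(1-o(1))\,\tilde q(s)\sqrt{2\pi/L},$$
which proves (1). Finally, Lemma 6 gives $\Lambda_\varepsilon(\theta)/Z_\varepsilon\le C\tilde q(s)+o(1)\le C\sqrt L$ for $s\in J$. ∎

### C.2 Proof of Corollary 1

The constant $Z_\varepsilon$ increases with $\varepsilon$. For each small $\varepsilon_0$ we have $\inf_nZ_{\varepsilon_0}>0$, by (5) and positivity for the finitely many $n<\varepsilon_0^{-2}$. Hence $q_\varepsilon\le C/Z_\varepsilon$ is bounded uniformly over all $n$ and all $\varepsilon\ge\varepsilon_0$.

In (a) we have $\sup_Jq_\varepsilon\ge p/2\delta$. This forces $\varepsilon\to0$ as $\delta\to0$, and (1) gives the claim.

In (b), Theorem 1 gives $L_{n^{-1/2}}/\log n\to\infty$. By monotonicity, $\varepsilon_n>n^{-1/2}$ for large $n$. Use (1) when $\varepsilon_n\le\varepsilon_0$ and the uniform bound otherwise, and then let $\varepsilon_0\to0$. ∎

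### C.3 Proof of Theorem 2

By Lemma 3(b) and (5), $L\to\infty$ and $L=\varepsilon^{-o(1)}$. Put $\tau=\varepsilon/(L+\sqrt L)$. Then $n\ge\varepsilon^{-3}\ge\tau^{-2}$, so Theorem 1 applies at tolerance $\tau$.

Since $e^{-d^2/\tau}=\int_0^\infty\mathbf 1\{d^2\le r\}\,e^{-r/\tau}\,dr/\tau$, the generalised posterior is a mixture of rejection posteriors:
$$\pi_\tau=\int_0^\infty\pi_r^{\rm rej}\,\omega(dr),\qquad\omega(dr)=\frac{Z_r^{\rm rej}e^{-r/\tau}}{\tau Z_\tau}\,dr.$$

For every $r$ we have $Z_\tau\ge Z_r^{\rm rej}e^{-r/\tau}$. Taking $r=\varepsilon$ gives $L_\tau\le2L+\sqrt L$, and hence
$$\omega(2\varepsilon,\infty)\le e^{-2\varepsilon/\tau}/Z_\tau\le e^{-\sqrt L}.$$
Taking $r=\varepsilon/L^2$ and using the monotonicity of $Z_r^{\rm rej}$ gives
$$\omega(0,\varepsilon/L^2)\le e^{\varepsilon/(\tau L^2)}-1=o(1).$$
The infimum in the theorem is therefore at most $(1+o(1))\,\pi_\tau(s\in I)$. By (1), this is at most $(1+o(1))|I|\sqrt{L/\pi}$. ∎

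### C.4 Proof of Theorem 3

Here $n\ge\varepsilon^{-5}$ and all signatures are delayed. Let $E(t,x,x')=\exp\{-t^2/2a^2-(x^2+x'^2)/2b^2\}$, and use the unweighted $\ell^1$ algebra over the corresponding basis of $\mathcal H$. The numbers $b_i=x_i^2E(t_i,x_i,x_i)^2$ are uniformly bounded.

Call a path *typical* for $\theta$ if it is regular and
$$\max_j\Big|\sum_{i<j}(\Delta_i^2-\sigma^2h)\Big|+\max_j\Big|\sum_{i<j}\Delta_i\Delta_{i+1}\Big|+\Big|\sum_ib_i\{(\Delta_i+\Delta_{i+1})^2-2\sigma^2h\}\Big|\le\beta. \tag{9}$$
Centring the summands changes each sum by $O(h)$. After splitting by the parity of $i$, each sum is a martingale with conditionally sub-exponential increments of scale $O(h)$. By Bernstein's inequality, atypical paths have probability at most $Cn\exp(-cn^{1/10})$. This is negligible. It is also summable in $n$, so $w^*$ is almost surely typical for all large $n$.

**The cost.** Let $\Psi(t,w,\eta)=\phi(t,x_0e^w,x_0e^{w+\eta})$, so that the $i$th lifted point is $\Psi(t_i,w_i,\Delta_i)$. Define $\Gamma$ and $A$ as in Appendix A.2 from $\Phi=\Psi(\cdot,\cdot,0)$. Put
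$$\tilde\Gamma(t,w,\eta)=\Gamma(t,w)\,e^{\Psi(t,w,\eta)-\Psi(t,w,0)},\qquad B=\Gamma\,[\partial_w\Psi,\partial_\eta\Psi]_{\eta=0}\,\Gamma^{-1},$$
where the bracket is the commutator. Define $a_i$ by
$$1+a_i=\tilde\Gamma(t_i,w_i,\Delta_i)\,e^{\Psi(t_{i+1},w_{i+1},\Delta_{i+1})-\Psi(t_i,w_i,\Delta_i)}\,\tilde\Gamma(t_{i+1},w_{i+1},\Delta_{i+1})^{-1}.$$

With time frozen, this is the conjugate by $\Gamma(t_i,w_i)$ of the signature of a closed loop. In the coordinates $(w,\eta)$, the loop visits
$$(w_i,0),\quad(w_i,\Delta_i),\quad(w_{i+1},\Delta_{i+1}),\quad(w_{i+1},0),$$
and this quadrilateral has signed area $-\Delta_i(\Delta_i+\Delta_{i+1})/2$. To second order, the signature of a small closed loop is one plus its area times the commutator. The derivative in the time step is $A$, as in Lemma 1. For typical $w\in\mathcal K_R$ we therefore have
$$a_i=a_i'-\tfrac12\xi_iB(t_i,w_i)+O(\beta^3),$$
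where
$$a_i'=h(A-\tfrac12\sigma^2B)(t_i,w_i),\qquad\xi_i=\Delta_i(\Delta_i+\Delta_{i+1})-\sigma^2h.$$

By (9), $\sum_i(|a_i|+|a_i'|+|\xi_i|)\le C$. By (4), the two products differ by $-\frac12\sum_i\xi_iV_i+O(n^{-7/20})$, where
$$V_i=\Big\{\prod_{j<i}(1+a_j)\Big\}B(t_i,w_i)\Big\{\prod_{j>i}(1+a_j')\Big\}.$$
Group the indices into blocks of duration of order $n^{-3/10}$. On each block, (9) gives $\sum(|a_i|+|a_i'|)=O(n^{-3/10})$ and $\sum\xi_i=O(\beta)$. Together with the Hölder bound on $w$, the first estimate shows that $V_i$ varies by $O(n^{-1/8})$ on a block. Hence
$$\sum_i\xi_iV_i=O(n^{3/10}\beta+n^{-1/8})=O(n^{-1/8}).$$

The product of the $1+a_i'$ is the Euler approximation to the equation defining $T_\theta$, with error $O(n^{-0.46})$. The first and last values of $\tilde\Gamma$ are within $O(\beta)$ of $1$ and $\Gamma(1,w(1))$ respectively. Thus
$$|\mathrm{Sig}(\mathbf x)-T_\theta(w)|\le Cn^{-1/8}\le C\varepsilon^{5/8}.$$
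The same bound holds for the observation. Apply Lemma 2 with $r=\varepsilon$ and discard the atypical paths. This gives $L_\varepsilon\le L_\varepsilon^{\rm rej}+1\le e^{C\sqrt u}$.

**The accuracy.** Write $E_i=E(t_i,x_i,x_{i+1})$. Direct expansion of (6) gives
$$Q:=\mathcal A_{E,(x'^2-x^2)E}-2\mathcal A_{xE,x'E}=\sum_iE_iE_{i+1}(x_{i+2}-x_i)^2,$$
$$F:=\mathcal A_{xE,txE}=h\sum_iE_iE_{i+1}x_ix_{i+1}.$$
The first points of two regular delayed series differ by $O(\beta)$. By (6),
$$|Q(\mathbf x)-Q(\mathbf y)|+|F(\mathbf x)-F(\mathbf y)|\le C(d+\beta).$$

For regular paths, Taylor expansion gives
$$Q=\sum_ib_i(\Delta_i+\Delta_{i+1})^2+O(n\beta^3),\qquad F=h\sum_ib_i+O(\beta).$$
These estimates are uniform in the $w_i$, because $E$ has Gaussian decay. By (9), typical paths satisfy $Q=2\sigma^2F+O(n^{-7/20})$. Moreover, $F(\mathbf y)$ converges to a positive limit as $n\to\infty$. It follows that every typical simulation satisfies
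$$|s-s^*|\le C(d+n^{-7/20}).$$

If $|s-s^*|>\varepsilon^{1/3}$, every typical simulation therefore has $d>\varepsilon^{2/5}$. Both $\Lambda_\varepsilon(\theta)$ and $\Lambda_\varepsilon^{\rm rej}(\theta)$ are then negligible. Both normalising constants are at least $\exp(-e^{C\sqrt u})$, so these parameters have posterior mass $o(1)$. ∎
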